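# Sharp Lower Bounds for Locally Private Reach Estimation, and When Vector of Counts Attains Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector of Counts (VoC) estimates the number of distinct users reached by several publishers. Each publisher hashes its users into buckets and releases noisy counts. We ask how much more accurate any other private summary could be. Summaries are released simultaneously and may have any form and length. The ID space is large, the privacy parameters are fixed, and the audiences grow.

Consider two publishers with audiences of at most $n_1$ and $n_2$, the larger being of smaller order than the square of the smaller. Suppose that adding a user moves the summary of publisher $j$ by at most $1/s_j$ in $\chi^2$-divergence. We prove that the minimax mean squared error is asymptotically $(\sqrt{n_1s_2}+\sqrt{n_2s_1})^2$, and that a VoC attains it. Under $\epsilon$-differential privacy, the resulting lower bound is tight within a factor of 2 for $\epsilon\le2$. It is exact for every $\epsilon$ when one audience is much smaller than the other. Under the $\chi^2$ condition we also find the exact constant for any fixed number of publishers with equal parameters and small overlaps. It is again the variance of a VoC of the best length.

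## 1 Introduction

An advertiser who buys impressions from several publishers wants to know how many different people saw them. In a local solution, each publisher releases one differentially private (DP) summary of its audience, and the estimate is computed from the summaries alone. Peng et al. (2020) proposed VoC for this purpose. For two disjoint audiences of sizes $n_1,n_2$, with $m$ buckets and noise variance $\tau$ per bucket, their intersection estimator has variance

$$m\left(\frac{n_1}{m}+\tau\right)\left(\frac{n_2}{m}+\tau\right). \tag{1}$$

Few buckets cause collisions and many buckets accumulate noise, so an intermediate length is best.

This trade-off looks like a feature of one data structure. We show that it binds all private summaries, including the leading constant. Replace $\tau$ by the least variance that privacy could permit for a single count, as measured by the $\chi^2$-divergence, and minimize (1) over $m$. Under the size assumptions of Sections 2 and 3, no summaries and no estimator, biased or unbiased, have asymptotically smaller worst-case error. For example, take $\epsilon=\ln3$ and two audiences of size $n$. The union estimator of Peng et al. has variance $8.24n$ at its best length and zero overlap. We show that $6n$ is achievable at all overlaps and that $3n$ cannot be beaten.

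The earlier lower bounds known to us determine only orders of magnitude. McGregor et al. (2010) proved that two-party DP inner products need error $\tilde\Omega(\sqrt n)$, even with interaction; see also Haitner et al. (2022). The closest work is Chakraborty et al. (2025). They find minimax rates for estimating a correlation between two private servers, using noisy batch sums and a Fisher-information lower bound. Auddy et al. (2026) and Zare Moayedi et al. (2026) extend those rates to regression and covariance matrices, up to logarithmic factors. Amorino and Gloter (2025) treat many parties who privatize each record separately.

For distinct counting, Pagh and Stausholm (2021) and Hehir et al. (2023) construct private mergeable sketches, and the latter find an asymptotically optimal estimator for their sketch. Desfontaines et al. (2019) give an impossibility result for sketches that remain accurate under many merges. An exact constant for correlation estimation is known under a communication constraint (Hadar et al. 2019). We know of no earlier exact constant over all private summaries, even for two publishers.

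Section 2 defines the problem. Sections 3 and 4 state the results for two and for more publishers. Section 5 presents the information inequalities behind the lower bounds, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Problem description

### 2.1 Protocols and their error

Publisher $j\in[k]$ holds a set $S_j\subseteq[N]$ of user IDs. It releases a summary $T_j$ computed from $S_j$, a public random seed, and its own private coins. An estimator is any function of the seed and the summaries. Write

$$a_j=|S_j|,\qquad c_J=\Big|\bigcap_{j\in J}S_j\Big|.$$

A campaign is *admissible* if $a_j\le n_j$ for all $j$, where the bounds $n_j$ are public. Sometimes we also impose an *overlap cap* $\Delta$, meaning $|S_i\cap S_j|\le\Delta$ for $i\ne j$.

**Definition 1 (Minimax error).** For a given privacy requirement, $R_\cup$ is the infimum, over all protocols meeting it, of the largest mean squared error for $|S_1\cup\dots\cup S_k|$ on an admissible campaign. $R_\cap$ is defined likewise for $c_{[k]}$.

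Throughout, $n=\max_jn_j$. Limits are taken with $k$ and the privacy parameters $s,\epsilon,\rho$ below fixed, every $n_j\to\infty$, and $N/n^2\to\infty$.

### 2.2 Privacy

Privacy must hold for every value of the seed and for all sets, admissible or not. Neighboring sets differ by one user. Let $f(\cdot\mid S)$ be the density of a summary at a fixed seed.

**Definition 2 (Noise level).** A summary has *noise level* $s>0$ if, for all $S$ and $u$,

$$\chi^2\big(f(\cdot\mid S\cup\{u\})\,\big\|\,f(\cdot\mid S)\big)\le 1/s .$$

This is one direction of Rényi DP of order 2 (Mironov 2017). It is a weak requirement, so lower bounds under it apply to the usual notions.

- An $\epsilon$-DP summary has noise level
$$s(\epsilon)=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$
Indeed, a likelihood ratio in $[e^{-\epsilon},e^\epsilon]$ with mean 1 has variance at most $(e^\epsilon-1)(1-e^{-\epsilon})$.
- A $\rho$-zero-concentrated DP ($\rho$-zCDP) summary, in the sense of Bun and Steinke (2016), has noise level $1/(e^{2\rho}-1)$.

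### 2.3 Vector of Counts

The seed specifies a uniformly random hash $h:[N]\to[m]$. Publisher $j$ releases

$$Y_{ji}=|S_j\cap h^{-1}(i)|+\xi_{ji},\qquad i\in[m].$$

The noises are independent, with mean 0, variance $\tau$ and fourth cumulant $\kappa$. We use three kinds.

| Noise | Guarantee | $\tau$ | $\kappa$ |
|---|---|---|---|
| Centered Poisson | noise level $s$ | $s$ | $\tau$ |
| Gaussian | $\rho$-zCDP | $1/(2\rho)$ | $0$ |
| Two-sided geometric (Ghosh et al. 2009) | $\epsilon$-DP | $2s(\epsilon)$ | $\tau+3\tau^2$ |

The first row holds because shifting a Poisson($\tau$) variable by one gives likelihood ratio $x/\tau$. Poisson noise is the extremal case for Definition 2, but it does not give $\epsilon$-DP.

Our protocols also include a *side release*. It consists of a Laplace-noised size $\tilde a_j$ and a second, Laplace-noised VoC with an independent hash. It uses an arbitrarily small part of the privacy budget.

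## 3 Reach estimation for two publishers

In this section $k=2$, and we assume

$$n=o\big(\min(n_1,n_2)^2\big). \tag{2}$$

When $\min(n_1,n_2)^2=O(n)$, guessing that the overlap is zero already has squared error $O(n)$. Define

$$V=\min_{m>0}\,m\left(\frac{n_1}m+s_1\right)\left(\frac{n_2}m+s_2\right)=\left(\sqrt{n_1s_2}+\sqrt{n_2s_1}\right)^2 .$$

**Theorem 1 (Exact minimax error).** *Assume (2). Among protocols with noise levels $s_1,s_2$,*

$$R_\cup\sim R_\cap\sim V .$$

*The upper bound is attained, at all overlaps, by an unbiased estimator based on Poisson-noised VoCs and the side release. The lower bound holds even under an overlap cap, provided $\Delta/\sqrt n\to\infty$.*

Gaussian noise gives the following version. Its two sides agree as $\rho\to0$.

**Corollary 1.** *Assume (2). If both publishers must satisfy $\rho$-zCDP, then $R\in\{R_\cup,R_\cap\}$ satisfies*

$$(1-o(1))\frac{(\sqrt{n_1}+\sqrt{n_2})^2}{e^{2\rho}-1}\le R\le(1+o(1))\frac{(\sqrt{n_1}+\sqrt{n_2})^2}{2\rho}.$$

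The next theorem covers the privacy notion of Peng et al., which is the case $\delta=0$.

**Theorem 2 (Pure and approximate DP).** *Assume (2). Require publisher $j$ to satisfy $(\epsilon_j,\delta)$-DP, where $0\le\delta=o(n^{-1/2})$. Let $s_j=s(\epsilon_j)$ and $R\in\{R_\cup,R_\cap\}$.*

*(a) $R\ge(1-o(1))V$, even under an overlap cap with $\Delta/\sqrt n\to\infty$.*

*(b) $R\le(2+o(1))V$ if $\epsilon_1,\epsilon_2\le2$. For all $\epsilon_1,\epsilon_2$, $R\le(1+\sqrt2+o(1))V$.*

*(c) If $n_1=o(n_2)$, then*
$$R\sim V\sim n_2\,\frac{e^{\epsilon_1}}{(e^{\epsilon_1}-1)^2}.$$

*(d) If $n_1=n_2$ and $\epsilon_1=\epsilon_2=\epsilon\ge2$, then $\limsup R/V\le1+Ce^{-\epsilon/2}$ for an absolute constant $C$.*

Part (b) uses geometric noise. In (c) and (d), a publisher whose buckets are mostly empty applies randomized response to their occupancy bits, as in Alaggan et al. (2012). This halves the noise variance.

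**Example 1.** Let $n_1=n_2=n$ and $\epsilon=\ln3$, so that $s(\epsilon)=3/4$. At zero overlap and the best length, equation (8) of Peng et al. gives variance

$$4n\left(\epsilon^{-2}+\sqrt{\epsilon^{-2}+\epsilon^{-4}}\right)\approx8.24n .$$

Theorem 2 places the minimax error between $3n$ and $6n$, asymptotically. So on low-overlap campaigns, no redesign of the summary can reduce their worst-case root mean squared error by a factor of more than $1.66$.

**Remark 1 (The cost of releasing simultaneously).** He et al. (2024) give a two-round protocol. Each publisher first releases randomized response on every ID. Each then sums the other's debiased bits over its own audience, and publishes the sum with Laplace noise of bounded variance. The two errors are uncorrelated, so their best combination has variance at most

$$(1+o(1))\left(\frac1{n_1s_2}+\frac1{n_2s_1}\right)^{-1}.$$

By Theorem 2(a), every one-round protocol is worse by a factor of at least $8-o(1)$. The factor is unbounded when $n_2/n_1\to\infty$.

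## 4 Reach estimation for more than two publishers

Define

$$V=\min_{m>0}\,m\prod_{j=1}^k\left(\frac{n_j}m+s_j\right). \tag{3}$$

For $k=3$ and $s_j=2/\epsilon^2$, the expression being minimized is the three-way intersection variance in Proposition 9 of Peng et al. When all $n_j=n$ and all $s_j=s$, also define

$$U=\min_{m>0}\,m\,g\!\left(\frac nm+s\right),\qquad g(x)=(1+x)^k-1-kx=\sum_{r=2}^k\binom krx^r. \tag{4}$$

**Theorem 3 (Exact minimax error at small overlaps).** *Fix $k\ge2$ and noise levels $s_1,\dots,s_k$. Suppose that all $n_j=\Theta(n)$, and impose an overlap cap with $\Delta/\sqrt n\to\infty$ and $\Delta=o(n)$.*

*(a) $R_\cap\sim V$.*

*(b) If all $n_j=n$ and all $s_j=s$, then $R_\cup\sim U$.*

*Both are attained by Poisson-noised VoCs with the side release.*

The lower bounds remain valid without the cap, since removing it only adds campaigns. They apply to $\epsilon$-DP with $s=s(\epsilon)$. Geometric noise then attains them within a factor $2^{k-1}$, as one sees by doubling each $s_j$ and halving $m$ in (3) and (4).

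For fixed $s$ and large $k$,

$$U/n\sim e\,k\,(1+s)^{k-1}.$$

This follows because $g(x)/(1+x)^k\to1$ uniformly on $x\ge s$, and $(1+s+\ell)^k/\ell$ is least at $\ell=(1+s)/(k-1)$. Peng et al. observed that the variance of inclusion–exclusion grows quickly with $k$. Theorem 3 shows that exponential growth of the leading constant is unavoidable. Accepting bias, as their Sequential VoC does, cannot remove it in the worst case.

## 5 What a private summary can reveal

Fix the seed and a set $C\subseteq[N]$. Let $X_1,\dots,X_N$ be independent Poisson($\lambda$) variables, and let $T$ be a summary of

$$S=C\cup\{u:X_u>0\}.$$

**Definition 3 (Evidence kernel).** Let $1+\mu_u(T)$ be the likelihood ratio of the summary of $S\cup\{u\}$ to the summary of $S$, both averaged over $X$. The *evidence kernel* is the matrix $K(u,v)=\mathrm E[\mu_u\mu_v]$.

The diagonal of $K$ measures the evidence about each user, and the other entries measure how much of it is shared between users. Consider a Poisson-noised VoC with equal buckets and $\lambda=n/N$. Ignoring repeated IDs, $K(u,v)$ is $1/(n/m+s)$ when $u$ and $v$ share a bucket, and zero otherwise.

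**Proposition 1.** *Suppose that the summary has noise level $s$.*

*(a) There is a positive semidefinite matrix $\Gamma$, with diagonal entries at most $1/s$, such that $K\preceq\Gamma(I+\lambda\Gamma)^{-1}$.*

*(b) For every $u$, $\;s\,K(u,u)^2+\lambda\sum_vK(u,v)^2\le K(u,u)$.*

The reason is that $\mu_u$ is the conditional mean of two orthogonal variables, one coming from the private coins and one from the random audience. This is the argument of Stam (1959) and Blachman (1965) for the Fisher information of a sum. Here it is applied to a summary that need not be a sum of signal and noise.

Given one kernel per publisher, the information about the overlap $c_J$ will be bounded by

$$I_J=\frac1{N^2}\sum_{u,v}\prod_{j\in J}K_j(u,v).$$

The next two results say that the bucket kernels above are extremal.

**Proposition 2.** *Suppose that $0\preceq K_j\preceq\Gamma_j(I+\lambda_j\Gamma_j)^{-1}$, where $\lambda_j\ge n_j/N$ and $\Gamma_j\succeq0$ has diagonal entries at most $1/s_j$. Then $I_{[k]}\le1/V$.*

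**Proposition 3.** *Suppose that each $K_j\succeq0$ satisfies Proposition 1(b) with the same $s$ and with $\lambda_j\ge n/N$. Let $m$ attain (4), and put $v=n/m+s$. Then*

$$\sum_{|J|\ge2}\left(\frac{v^{|J|}}{g(v)}\right)^2I_J\le\frac1U .$$

These inequalities concern independent audiences. To use them at positive overlap, we condition on the shared users and place them in the sets $C$. Hadar et al. (2019) use common randomness in a similar way to shift a correlation. The van Trees argument (see Gill and Levit 1995) then bounds the error of every estimator.

## 6 Concluding remarks

Under Definition 2, hashing into buckets loses nothing to first order in the regimes of Theorems 1 and 3. Three gaps remain.

1. For pure DP with comparable audiences and fixed $\epsilon\le2$, we determine the two-publisher constant only within a factor of 2.
2. For $k\ge3$, the matching upper bounds need small overlaps, and the exact union constant needs equal parameters.
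3. We do not treat audiences that fill a constant fraction of a known ID space.

The optimal lengths grow with the audiences. The fixed length 4096 recommended by Peng et al. meets a target for relative accuracy, but does not attain these constants.

## Appendix A: Proofs of the lower bounds

### Proof of Proposition 1

Put

$$W_u=\frac{f(T\mid S\cup\{u\})}{f(T\mid S)}-1,\qquad Z_u=\frac{X_u}\lambda-1 .$$

Bayes' rule gives $\mathrm E[W_u\mid T]=\mu_u$. The Poisson identity $\mathrm E\,\psi(X_u+1)=\mathrm E[\psi(X_u)X_u/\lambda]$ gives $\mathrm E[Z_u\mid T]=\mu_u$.

By Definition 2, $\mathrm E[W\mid X]=0$, and $\Gamma=\mathrm E\,WW^\top$ has diagonal entries at most $1/s$. In particular $\mathrm E\,WZ^\top=0$. Also $\mathrm E\,ZZ^\top=I/\lambda$.

(a) Let $P=\lambda\Gamma(I+\lambda\Gamma)^{-1}$. Then $\mu=\mathrm E[(I-P)W+PZ\mid T]$. Conditioning decreases second moments, so

$$K\preceq(I-P)\Gamma(I-P)+P^2/\lambda=\Gamma(I+\lambda\Gamma)^{-1}. \tag{5}$$

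(b) The variables $W_u,Z_1,\dots,Z_N$ are orthogonal. Their inner products with $\mu_u$ are $K(u,u),K(u,1),\dots,K(u,N)$. Apply Bessel's inequality. □

### Proof of Proposition 2

The upper bound on $K_j$ decreases in $\lambda_j$, so we may take $\lambda_j=n_j/N$. Let $m$ attain (3), and put $w_j=n_j/(n_j+ms_j)$. Stationarity in $m$ says that $\sum_jw_j=1$.

For $z_j\ge0$, set $x_j=ms_jz_j/N$. The weighted AM–GM inequality gives

$$1+\lambda_jz_j=\frac{1-w_j+w_jx_j}{1-w_j}\ge\frac{x_j^{w_j}}{1-w_j},
\qquad\text{so}\qquad
\frac{z_j}{1+\lambda_jz_j}\le\frac Nm\cdot\frac{x_j^{1-w_j}}{n_j/m+s_j}.$$

Multiply over $j$, use $\sum_j(1-w_j)=k-1$, and apply AM–GM again:

$$\prod_j\frac{z_j}{1+\lambda_jz_j}\le\frac NV\prod_j(s_jz_j)^{1-w_j}\le\frac NV\sum_jw_j\prod_{i\ne j}s_iz_i .$$

Apply this inequality in a product eigenbasis of $\Gamma_1,\dots,\Gamma_k$. It yields

$$\bigotimes_jK_j\preceq\bigotimes_j\Gamma_j(I+\lambda_j\Gamma_j)^{-1}\preceq\frac NV\sum_jw_jH_j ,$$

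where $H_j$ is the tensor product with $I$ in position $j$ and $s_i\Gamma_i$ in each position $i\ne j$.

As in Ando (1979), we pass from tensor products to entrywise products. Evaluate the quadratic forms at $\sum_ue_u^{\otimes k}$, where $e_u$ are the standard basis vectors. The left side gives $N^2I_{[k]}$. The identity factor in $H_j$ removes the off-diagonal terms, so $H_j$ gives $\sum_u\prod_{i\ne j}s_i\Gamma_i(u,u)\le N$. Hence $N^2I_{[k]}\le N^2/V$. □

### Proof of Proposition 3

Consider one kernel $K$, and let $d_u=K(u,u)$. Rows with $d_u=0$ vanish and can be omitted. Define

$$\ell_u=\frac n{Nd_u^2}\sum_{u'}K(u,u')^2.$$

Proposition 1(b) gives $d_u\le1/(s+\ell_u)$. For $r\ge2$, positive semidefiniteness gives $|K(u,u')|^{r-2}\le(d_u^{r-2}+d_{u'}^{r-2})/2$. Therefore

$$\frac1{N^2}\sum_{u,u'}|K(u,u')|^r\le\frac1N\sum_u\frac{\ell_u}{n}\,(s+\ell_u)^{-r}.$$

By AM–GM, $\sum_{|J|=r}I_J$ is at most $\binom kr$ times the average of the left side over the $k$ publishers. Multiplying by $v^{2r}$ and summing over $r$ gives

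$$\sum_{|J|\ge2}v^{2|J|}I_J\le\frac1n\sup_{\ell>0}F(\ell),\qquad F(\ell)=\ell\,g\!\left(\frac{v^2}{s+\ell}\right).$$

It suffices to show that $F$ is largest at $\ell_*=n/m$. The right side is then $g(v)/m=g(v)^2/U$.

With $x=v^2/(s+\ell)$, we have $\ell F'/F=1-\varphi(\ell)$, where

$$\varphi(\ell)=\frac{g'(x)}{g(x)}\cdot\frac{v^2\ell}{(s+\ell)^2}.$$

Stationarity in (4) gives $\varphi(\ell_*)=1$. Since $xg'(x)\ge2g(x)$, we have $\varphi(\ell)\ge2\ell/(s+\ell)>1$ for $\ell>s$.

On $(0,\infty)$, $g$ is the convolution of the log-concave functions $k(k-1)(1+x)^{k-2}$ and $x$, both restricted to $x>0$. So $g$ is log-concave, and the first factor of $\varphi$ is nondecreasing in $\ell$. The second factor is strictly increasing on $(0,s]$. Thus $\varphi<1$ before $\ell_*$ and $\varphi>1$ after it. □

### Proof of the lower bounds in Theorems 1 and 3 and Corollary 1

Take a protocol with worst-case mean squared error $R$, and let $V_0$ be the claimed bound, $V$ or $U$. In every case $V_0=\Theta(n)$.

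Fix $\eta\in(0,1)$. Append to each summary a Laplace-noised size $\tilde a_j$, with constant variance large enough that the combined summary has noise level $s_j'=(1-\eta)s_j$. This is possible because $1+\chi^2$ is multiplicative over independent releases. Put $n_j'=(1-\eta)n_j$. Let $V_0'$ be the bound for the primed parameters, so that $V_0'\ge(1-\eta)^kV_0$.

Choose weights $t_J$, for $|J|\ge2$, as follows.

- For an intersection, $t_{[k]}=1$ and the others are zero.
- For a union of two sets, $t_{\{1,2\}}=-1$.
- For Theorem 3(b), $t_J=(-1)^{|J|+1}v^{|J|}/g(v)$, with $v$ computed from the primed parameters.

In each case $\sum_J|t_J|=1$.

**Step 1: a random campaign.** Fix a constant $A$, and let $L=A\sqrt{V_0}$. Then $L=o(\min_jn_j)$, and $L=o(\Delta)$ if there is a cap. For nonempty $B\subseteq[k]$ and $|\theta|<L$, let

$$\dot\gamma_B=\sum_{J\supseteq B,\ |J|\ge2}(-1)^{|J\setminus B|}t_J,\qquad
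\gamma_B=L+\theta\dot\gamma_B+\sum_jn_j'\,\mathbf 1\{B=\{j\}\}.$$

All $\gamma_B$ are positive, and $\gamma_{\{j\}}\ge n_j'$. Draw independent $X_{B,u}\sim\text{Poisson}(\gamma_B/N)$. Put $u$ in $S_j$ if $X_{B,u}>0$ for some $B\ni j$.

Let $\mathcal G$ be the event that the campaign is admissible and $\sum_BX_{B,u}\le1$ for all $u$. It has probability $1-o(1)$, uniformly in $\theta$. Indeed, the size bounds follow from Chebyshev's inequality, the cap follows from Markov's inequality, and a repeated ID has probability $O(n^2/N)$.

On $\mathcal G$, each $c_J$ with $|J|\ge2$ equals $\sum_{B\supseteq J}\sum_uX_{B,u}$. By Möbius inversion, this sum is Poisson with mean $2^{k-|J|}L+\theta t_J$. Consider $c_{[k]}$ in the intersection problem, and

$$\Big|\bigcup_jS_j\Big|-\sum_ja_j=\sum_{|J|\ge2}(-1)^{|J|+1}c_J$$

in the union problem. On $\mathcal G$, this quantity agrees with a variable whose mean is $\theta$ plus a known constant and whose variance is $O(L)$.

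Subtract that constant from the protocol's output. For a union, also subtract $\sum_j\tilde a_j$. Clip the result to $[-L,L]$ and call it $\hat\theta$. Uniformly in $\theta$,

$$\|\hat\theta-\theta\|_2\le\sqrt R+O(\sqrt L)+2L\sqrt{\Pr(\mathcal G^c)}=\sqrt R+o(\sqrt{V_0}). \tag{6}$$

**Step 2: the information bound.** Fix the seed, and let $\mathcal C=(X_{B,u})_{|B|\ge2,\,u\in[N]}$. Given $\mathcal C$, the summaries are independent. Each is as in Section 5, with $\lambda_j=\gamma_{\{j\}}/N\ge n_j'/N$. Let $\mu_{j,u}$ be the corresponding variables from Definition 3.

Increasing $X_{B,u}$ by one multiplies the conditional density of the summaries by $\prod_{j\in B}(1+\mu_{j,u})$. For a Poisson($\lambda$) variable and bounded $\psi$, we have $\frac d{d\lambda}\mathrm E\,\psi(X)=\mathrm E[\psi(X+1)-\psi(X)]$. Hence

$$\frac d{d\theta}\mathrm E_\theta\hat\theta=\mathrm E_\theta[\hat\theta\,\Psi],$$

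where

$$\Psi=\frac1N\sum_u\sum_B\dot\gamma_B\Big(\prod_{j\in B}(1+\mu_{j,u})-1\Big)=\sum_Jt_J\,\frac1N\sum_u\prod_{j\in J}\mu_{j,u}.$$

Given $\mathcal C$, the vectors $\mu_j$ are independent and centered. So $\mathrm E_\theta\Psi=0$, and the terms for different $J$ are orthogonal. Propositions 1–3 give

$$\mathrm E_\theta[\Psi^2\mid\mathcal C]=\sum_Jt_J^2I_J\le1/V_0'.$$

**Step 3: averaging over $\theta$.** Give $\theta$ the density $p(\theta)=L^{-1}\cos^2(\pi\theta/2L)$, whose Fisher information is $\pi^2/L^2$. The derivative of $p(\theta)(\mathrm E_\theta\hat\theta-\theta)$ integrates to zero, so

$$1=\mathrm E\big[(\hat\theta-\theta)(\Psi+p'/p)\big]. \tag{7}$$

By Cauchy–Schwarz,

$$\mathrm E(\hat\theta-\theta)^2\ge\left(1/V_0'+\pi^2/L^2\right)^{-1}.$$

This holds for every seed. Average over the seed and combine with (6) to obtain

$$\liminf R/V_0\ge\big((1-\eta)^{-k}+\pi^2/A^2\big)^{-1}.$$

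Finally let $A\to\infty$ and $\eta\to0$. □

### Proof of Theorem 2(a)

The case $\delta=0$ is covered above. For $\delta>0$ we use the same construction. The appended size changes $\epsilon_j$ to $\epsilon_j'$, chosen so that $s(\epsilon_j')=s_j'$. Condition on the seed and on $\mathcal C$, and drop the index $j$ for now.

Clip $f(\cdot\mid S\cup\{u\})$ pointwise to lie between $e^{-\epsilon'}f(\cdot\mid S)$ and $e^{\epsilon'}f(\cdot\mid S)$. This changes it by at most $2\delta$ in $L^1$, and changes its mass by at most $\delta$. Mixing with one of the two boundary functions restores mass 1. The result is a density $\tilde f$ in the same band, within $3\delta$ of the original in $L^1$.

Define $W_u=\tilde f(T)/f(T\mid S)-1$, and define $\Gamma$, $Z$ and $P$ as in the proof of Proposition 1. Put $\nu=\mathrm E[W\mid T]$ and $\beta=\mu-\nu$. Then

$$\mathrm E|\beta_u|\le3\delta,\qquad\mathrm E\,\nu_u^2\le1/s',\qquad0\preceq P\preceq I,\qquad\operatorname{tr}P\le\lambda\operatorname{tr}\Gamma=O(n).$$

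The identity $\mu=\mathrm E[Z\mid T]$ still holds. Thus

$$\hat\mu:=\mathrm E[(I-P)W+PZ\mid T]=\nu+P\beta .$$

This vector is centered, and its covariance obeys (5). By Proposition 2, $\hat\Psi=t_{\{1,2\}}\langle\hat\mu_1,\hat\mu_2\rangle/N$ is centered with second moment at most $1/V_0'$. Moreover,

$$\langle\mu_1,\mu_2\rangle-\langle\hat\mu_1,\hat\mu_2\rangle=\langle\beta_1,(I-P_1)\nu_2\rangle+\langle(I-P_2)\nu_1,\beta_2\rangle+\langle\beta_1,\beta_2\rangle-\langle\beta_1,P_1P_2\beta_2\rangle .$$

By independence and Cauchy–Schwarz, the first term has $L^1$ norm at most $3\delta\sqrt{N\,\mathrm E\|\nu_2\|^2}=O(\delta N)$. The second is symmetric, and the third is $O(\delta^2N)$. The last has $L^1$ norm at most

$$9\delta^2\sum_{u,v}|(P_1P_2)(u,v)|\le9\delta^2N\sqrt{\operatorname{tr}P_1}=O(\delta^2N\sqrt n).$$

Hence $\mathrm E|\Psi-\hat\Psi|=O(\delta+\delta^2\sqrt n)=o(1/L)$. Since $|\hat\theta-\theta|\le2L$, replacing $\Psi$ by $\hat\Psi$ changes (7) by $o(1)$. The rest of Step 3 is unchanged. □

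## Appendix B: Proofs of the upper bounds

Make the side release $\epsilon_0$-DP for a fixed small $\epsilon_0$, and give the remaining budget to the main summary. Under each privacy notion, the main parameters tend to the original ones as $\epsilon_0\to0$. We let $\epsilon_0\to0$ after $n\to\infty$, so we may ignore the cost of the side release.

The sizes $\tilde a_j$ are unbiased with variance $O(1)$. For $k=2$ it therefore suffices to estimate $c=|S_1\cap S_2|$. The union estimate is then $\tilde a_1+\tilde a_2-\hat c$.

### Proof of the upper bounds in Theorem 1, Corollary 1 and Theorem 2(b)

Let $\tau_j$ be the noise variances, and label the publishers so that $n_1/\tau_1\ge n_2/\tau_2$. Set

$$m=\left\lfloor\sqrt{n_1n_2/(\tau_1\tau_2)}\right\rfloor,\qquad\alpha_j=a_j+m\tau_j,\qquad A_j=n_j+m\tau_j .$$

Then $A_1\ge2m\tau_1$ and $A_1A_2/m\sim(\sqrt{n_1\tau_2}+\sqrt{n_2\tau_1})^2$. We show that this variance is achievable. Define

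$$Q_{jl}=\frac m{m-1}\sum_i(Y_{ji}-\bar Y_j)(Y_{li}-\bar Y_l).$$

Let $\mathbf z_u\in\mathbb R^m$ be the centered indicator vector of the bucket $h(u)$, so that $\|\mathbf z_u\|^2=1-1/m$. For distinct unordered pairs $\{u,v\}$ with $u\ne v$, the products $\langle\mathbf z_u,\mathbf z_v\rangle$ are centered and uncorrelated, with variance $(m-1)/m^2$. Expanding into user–user, user–noise and noise–noise terms gives $\mathrm EQ_{12}=c$, $\mathrm EQ_{11}=\alpha_1$, and

$$\operatorname{Var}Q_{12}=\frac{\alpha_1\alpha_2+c^2-2c}{m-1},\qquad
\operatorname{Cov}(Q_{12},Q_{11})=\frac{2c(\alpha_1-1)}{m-1},\qquad
\operatorname{Var}Q_{11}=\frac{2(\alpha_1^2-a_1)}{m-1}+m\kappa_1. \tag{8}$$

We remove the $c^2$ term with a control variate, following the use of marginal norms in Li et al. (2006). Let $D=Q_{11}-\tilde a_1-m\tau_1$. For Poisson noise, use $\sum_iY_{1i}$ in place of $\tilde a_1$. This sum has variance $m\tau_1$, has covariance $m\tau_1$ with $Q_{11}$, and is uncorrelated with $Q_{12}$. It therefore cancels the term $m\kappa_1$.

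For Gaussian noise, $\kappa_1=0$. For geometric noise with $\epsilon_1\le2$, we have $\tau_1\ge1/5$, and so $\kappa_1\le8\tau_1^2\le2(A_1/m)^2$. In all three cases

$$\mathrm ED=0,\qquad\operatorname{Var}D\le(2+o(1))\frac{\alpha_1^2+A_1^2}m .$$

Let $\tilde c$ be the statistic $Q_{12}$ computed from the side VoCs, also of length $m$. It is unbiased, has variance $O(n)$, and is independent of $(Q_{12},D)$. The estimator

$$\hat c=Q_{12}-\frac{\tilde c\,D}{2A_1}$$

is unbiased. Replacing $\tilde c$ by $c$ changes its variance by $O(n/m)$. Put $x=\alpha_1/A_1\le1$, and note that $c^2\le\alpha_1\alpha_2\le xA_1A_2$. By (8), up to an error $o(A_1A_2)$,

$$m\operatorname{Var}\hat c\le\alpha_1\alpha_2+c^2\,\frac{(1-x)(3-x)}2\le A_1A_2\left(x+(1-x)\frac{x(3-x)}2\right)\le A_1A_2 .$$

Substituting the values of $\tau_j$ from Section 2.3 proves all the claims except the second half of Theorem 2(b).

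For that half, use geometric noise and $Q_{12}$ alone, with $m\sim\sqrt{2n_1n_2/(\tau_1\tau_2)}$. By (8) and $c^2\le n_1n_2$, the variance is asymptotically at most

$$n_1\tau_2+n_2\tau_1+2\sqrt{2n_1n_2\tau_1\tau_2}\le(1+\sqrt2)V. \qquad\square$$

### Proof of the upper bounds in Theorem 2(c) and (d)

Let $b_{ji}$ indicate that $S_j$ occupies bucket $i$. Debiased randomized response releases $\tilde b_{ji}=b_{ji}+\zeta_{ji}$. Given the hash, the $\zeta_{ji}$ are independent, with mean 0 and variance $s(\epsilon_j)$. Put $q=1-1/m$, and clip each $\tilde a_j$ to $[0,n_j]$.

(c) Take $m=\lceil\sqrt{n_1n_2}\,\rceil$. Publisher 1 releases $\tilde b_1$, and publisher 2 releases a VoC with geometric noise. The statistic $G=\langle\tilde b_1,Y_2-\bar Y_2\rangle$ equals

$$\langle\zeta_1,Y_2-\bar Y_2\rangle+\langle b_1,\xi_2-\bar\xi_2\rangle+\sum_{u\in S_2\setminus S_1}\langle b_1,\mathbf z_u\rangle+c\Big(1-\frac1m\sum_ib_{1i}\Big).$$

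The four terms are uncorrelated. Their variances are at most $s_1(n_2+m\tau_2)$, $\tau_2n_1$, $n_1n_2/m$ and $n_1^3/m^2$, the last by the Efron–Stein inequality. So $\operatorname{Var}G\le(1+o(1))s_1n_2$, and $\mathrm EG=cq^{a_1}$.

Output $Gq^{-\tilde a_1}$. The multiplier is uniformly $1+o(1)$, and $c|q^{a_1-\tilde a_1}-1|=O(|\tilde a_1-a_1|)$. The mean squared error is therefore at most $(1+o(1))s_1n_2$.

(d) Let $s=s(\epsilon)<1/5$ and $m=\lceil n/s\rceil$. Both publishers release occupancy bits. Let $G=\langle\tilde b_1,\tilde b_2\rangle$. Given the hash, $G$ has variance at most $2ns+ms^2\le3ns+1$. Its conditional mean is

$$\operatorname{occ}(S_1)+\operatorname{occ}(S_2)-\operatorname{occ}(S_1\cup S_2), \tag{9}$$

where $\operatorname{occ}$ counts occupied buckets. Write

$$\operatorname{occ}(S)=|S|-\#\{\text{colliding pairs in }S\}+r(S).$$

Adding a user to a bucket holding $x$ others increases $r$ by $(x-1)_+$, and $(x-1)_+^2\le x(x-1)$. So for $|S|\le2n$, Efron–Stein gives $\operatorname{Var}r(S)\le2n(2n/m)^2\le8ns^2$.

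In (9), the pair terms reduce to a signed sum of $\binom c2+(a_1-c)(a_2-c)\le n^2$ pairwise independent collision indicators. This sum has variance at most $n^2/m\le ns$. Altogether,

$$\operatorname{Var}G\le4ns\,(1+O(\sqrt s))+1 .$$

The mean of $G$ is $\Phi(a_1,a_2,c)=m(1-q^{a_1}-q^{a_2}+q^{a_1+a_2-c})$. On $[0,n]^3$ we have $\partial_c\Phi\ge q^{2n}\ge1-2s$, and the other partial derivatives are $O(1)$. Choose $\hat c\in[0,n]$ to minimize $|G-\Phi(\tilde a_1,\tilde a_2,\hat c)|$. Then

$$\|\hat c-c\|_2\le\frac{\sqrt{\operatorname{Var}G}+O(1)}{1-2s}.$$

Since $V=4ns$ and $\sqrt s=O(e^{-\epsilon/2})$, the claim follows. □

### Proof of the upper bounds in Theorem 3

The argument works for any of the three noises. Round the minimizer in (3) or (4) to an integer $m=\Theta(n)$. For $|J|\ge2$, put

$$y_{ji}=Y_{ji}-\frac{a_j}m,\qquad M_J=\frac1m\sum_i\prod_{j\in J}y_{ji}.$$

The $y_{ji}$ have bounded moments of every order. Using $\tilde a_j$ in place of $a_j$ thus changes $mM_J$ by $O(1)$ in $L^2$, and we may treat $a_j$ as known.

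Cumulants add over independent summands. So a joint cumulant of two or more of the $y_{ji}$ equals the number of users common to the publishers involved, multiplied by a cumulant of one user's bucket indicators. A noise cumulant is added if all the variables coincide. The indicator cumulant is $1/m+O(m^{-2})$ if the buckets all coincide, and $O(m^{-2})$ otherwise.

Expand $\operatorname{Cov}(\prod_{j\in J}y_{ji},\prod_{j\in J'}y_{jl})$ into products of cumulants. The sum runs over partitions of the disjoint union $J\sqcup J'$ that have no singleton and have a block meeting both sides. Call a block a *twin* if it consists of the two copies of one publisher. Every other block involves at least two publishers, and so at most $\Delta=o(m)$ common users.

- If $i=l$, a twin contributes $a_j/m+\tau_j+o(1)$, and any other block contributes $o(1)$.
- If $i\ne l$, every block contributes $o(1)$. A block meeting both sides contributes $O(1/m)$, and $o(1/m)$ unless it is a twin. A single twin cannot cover $J\sqcup J'$, so each partition contributes $o(1/m)$.

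Summing over $i$ and $l$ gives

$$\operatorname{Cov}(mM_J,mM_{J'})=\mathbf 1\{J=J'\}\;m\prod_{j\in J}\left(\frac{a_j}m+\tau_j\right)+o(m). \tag{10}$$

The joint cumulant of $(y_{j1})_{j\in J}$ is $c_J/m+O(\Delta/m^2)$. We therefore use the sample cumulant

$$\hat c_J=m\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}M_B ,$$

where $\pi$ runs over the partitions of $J$ without singletons. In the terms with $|\pi|\ge2$, clip each $M_B$ to $[-\omega,\omega]$, where $\omega=\sqrt{\Delta/m}\to0$.

Since $\mathrm EM_B=O(\Delta/m)$, the true moments lie in this interval for large $n$. The clipped products are $O(\omega)$-Lipschitz. Together with (10), this gives

$$\big\|\hat c_J-c_J-m(M_J-\mathrm EM_J)\big\|_2=o(\sqrt m).$$

By (10), $\hat c_{[k]}$ has mean squared error at most $m\prod_j(n_j/m+\tau_j)+o(n)$. With equal parameters, the union estimate $\sum_j\tilde a_j+\sum_{|J|\ge2}(-1)^{|J|+1}\hat c_J$ has mean squared error at most $m\,g(n/m+\tau)+o(n)$. For Poisson noise $\tau_j=s_j$, and these bounds are $(1+o(1))V$ and $(1+o(1))U$. □
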